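\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\soft}{soft}

\begin{document}
\title{Lasso can inflate variance polynomially on well-conditioned designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lasso is usually described as accepting some bias in return for lower variance, and its failures are usually blamed on collinearity. We ask whether a well-conditioned design guarantees that a lasso coefficient is not much more variable than its least squares counterpart. It does not. For $p$ predictors, independent sub-Gaussian noise, and a Gram matrix with condition number at most $\kappa$, we show that the worst ratio of the two variances lies between $p^{1/2-C/\sqrt\kappa}$ and $p^{1/2-c/\sqrt\kappa}$, up to factors free of $p$. The exponent $1/2$ is the largest that any design can produce. The lower bound uses random signs as noise and a lasso that runs a sorting network on them. The upper bound rests on a dimension-free smoothness estimate for the lasso on the discrete cube.
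\end{abstract}

\section{Introduction}

Variance reduction was one of the original motivations for the lasso \cite{Tib}. Consider the linear model
\[
Y=\X\theta+\sigma W,
\]
where $\X\in\R^{n\times p}$ is deterministic with full column rank, and $W$ has independent coordinates with mean zero and variance one. For $\lambda\ge0$ the lasso is
\[
\widehat\theta(\lambda):=\argmin_{\beta}\ \frac1{2n}\norm{Y-\X\beta}_2^2+\lambda\norm{\beta}_1,
\]
and $\widehat\theta(0)$ is least squares.

Homrighausen and McDonald \cite{HM} study leave-one-out cross-validation in this model, with sub-Gaussian noise and a Gram matrix that has a positive definite limit. In proving their Proposition 4.1 they bound the covariance matrix of $\widehat\theta(\lambda)$ by that of $\widehat\theta(0)$ in Frobenius norm, citing a formula for standard errors from \cite{OPT}. Their $p$ is fixed, so a comparison that loses a factor $p$ would serve equally well, and the Efron--Stein inequality supplies one. Still, the step suggests a question. Under sub-Gaussian noise and a bounded condition number, is the variance of each lasso coefficient at most a constant times that of least squares, whatever the dimension?

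There are reasons to expect so. The fitted vector is a $1$-Lipschitz function of $Y$ \cite{TT}. For Gaussian noise, the Poincar\'e inequality therefore gives the comparison with constant one on every design. Related Gaussian arguments underlie the results of \cite{BZ,CLC} on risk estimation and cross-validation. For general noise, the sum of the $p$ variances exceeds that of least squares by at most a factor equal to the condition number.

Other results call for caution. Dimension-free concentration of all Lipschitz functions is equivalent to a Poincar\'e inequality \cite{GRS}, which discrete noise does not satisfy. A Lipschitz function of $n$ random signs can have variance of order $\sqrt n$ \cite[Chapter 1]{LT}; see \cite{Feng} for heavy tails. Convex Lipschitz functions behave much better \cite{LT,HT}, but a lasso coefficient is not convex in $Y$. It is also known that more regularization can increase the degrees of freedom \cite{KR}. None of this says what a well-conditioned lasso can do, and we know of no published lower bound that grows with $p$ for such designs.

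We show that the ratio of variances can grow as a power of $p$, and we determine how that power approaches $1/2$ as the condition number increases. Section~\ref{sec:main} states the result. Section~\ref{sec:prelim} develops the tools, Section~\ref{sec:proofs} contains the proof, and Section~\ref{sec:disc} describes what remains open.

\section{Notation, assumptions, and main results}\label{sec:main}

We use two assumptions. They are dimension-free versions of the eigenvalue and noise conditions in \cite{HM}.

\medskip\noindent\textbf{Assumption A:} The ratio of the largest to the smallest eigenvalue of $G:=\X^\top\X$ is at most $\kappa$.

\medskip\noindent\textbf{Assumption B:} The $W_i$ are independent with variance one, and $\E e^{tW_i}\le e^{\tau^2t^2/2}$ for all $t\in\R$.

\medskip
Write $\V$ for variance and define the variance inflation of the lasso by
\[
\cI:=\sup_{a\ne0}\frac{\V\,a^\top\widehat\theta(\lambda)}{\V\,a^\top\widehat\theta(0)} .
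\]
Let $H=\X G^{-1}\X^\top$. The leverages $h_i=H_{ii}$ lie in $[0,1]$ and sum to $p$. Unmarked norms are Euclidean or operator norms, and $y_\pm=\max(\pm y,0)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless they carry a parameter as a subscript.

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c_1,C_1>0$ such that the following hold for every $\kappa\ge1$.
\begin{enumerate}
\item[(i)] Under Assumptions A and B, for all $n,p,\theta$ and $\lambda$,
\[
\cI\le C_\kappa\,\tau^2\,p^{1/2-c_1/\sqrt\kappa}.
\]
\item[(ii)] Let the $W_i$ be independent and uniform on $\{-1,1\}$. For every $p$ there are a design with $n\le 2p$ satisfying Assumption A, a parameter $\theta$, a penalty $\lambda$, and an index $j$ such that
\[
\V\,\widehat\theta_j(\lambda)\ge c_\kappa\,p^{1/2-C_1/\sqrt\kappa}\ \V\,\widehat\theta_j(0).
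\]
\end{enumerate}
\end{theorem}

For comparison, Lemmas~\ref{lem:stab} and~\ref{lem:coupling} show that Assumption B alone gives
\begin{equation}\label{eq:lev}
\cI\le C\tau^2\Big(1+\big(\textstyle\sum_ih_i^2\big)^{1/2}\Big)\le 2C\tau^2\sqrt p .
\end{equation}
Thus bounding the condition number does lower the worst exponent, but only by an amount of order $1/\sqrt\kappa$.

Rescaling $\X$ or $Y$, with matching changes in $\theta$ and $\lambda$, does not affect $\cI$. We therefore take $\sigma=1$ and put $\ell=n\lambda$. For (i) we also assume that
\begin{equation}\label{eq:norm}
\kappa^{-1/2}I\preceq G\preceq\kappa^{1/2}I .
\end{equation}
For a unit vector $a$, least squares then has variance at least $\kappa^{-1/2}$, so it suffices to bound the variance of $f=a^\top\widehat\theta(\lambda)$. The set $I_0=\{i:h_i>1/p\}$ has at most $p^2$ elements. The Efron--Stein inequality for two blocks gives
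\begin{equation}\label{eq:decomp}
\V f\le\underbrace{\E\,\V(f\mid W_{I_0})}_{(a)}+\underbrace{\E\,\V(f\mid W_{I_0^c})}_{(b)}.
\end{equation}
Section~\ref{sec:proofs} bounds $(a)$ and $(b)$, and then gives the construction for (ii) as part $(c)$.

\section{Preliminary material}\label{sec:prelim}

We first record the stability of the lasso and a general variance bound. We then prove three inequalities about thresholding on the cube, which are used for (i), and one about sorting, which is used for (ii).

\subsection{Stability}

Let $\soft(z)=(z-\ell)_+-(z+\ell)_-$, applied coordinatewise. The lasso solution $\beta$ for response $y$, together with $\nu=\X^\top(y-\X\beta)$, is characterized by
\begin{equation}\label{eq:kkt}
\beta=\soft(z),\qquad z=\beta+\nu,\qquad \nu+G\beta=\X^\top y .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\Delta$ denote the difference between two solutions of \eqref{eq:kkt}. Then $\norm{\X\Delta\beta}\le\norm{H\Delta y}$. Under \eqref{eq:norm},
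\[
\norm{\Delta\beta}^2+\norm{\Delta\nu}^2\le\sqrt\kappa\,\norm{H\Delta y}^2,\qquad
\norm{\Delta\beta}\le\sqrt\kappa\,\norm{\X^\top\Delta y}.
\]
\end{lemma}

\begin{proof}
Both $\beta_j$ and $\nu_j$ are nondecreasing functions of $z_j$, so $\Delta\beta^\top\Delta\nu\ge0$. Equivalently,
\[
\norm{\X\Delta\beta}^2+\norm{H\Delta y-\X\Delta\beta}^2\le\norm{H\Delta y}^2 .
\]
Since $\Delta\nu=\X^\top(H\Delta y-\X\Delta\beta)$, the first two claims follow. The third follows from $\Delta\beta^\top G\Delta\beta\le\Delta\beta^\top\X^\top\Delta y$.
\end{proof}

The next lemma is proved in the appendix by Marton's coupling method \cite{Marton}.

\begin{lemma}\label{lem:coupling}
Let $U$ be a matrix with columns $U_i$ and $\norm U\le1$, and suppose $|F(w)-F(w')|\le\norm{U(w-w')}$ for all $w,w'$. Under Assumption B,
$\V F(W)\le C\tau^2\big(1+(\sum_i\norm{U_i}^4)^{1/2}\big)$.
\end{lemma}

\subsection{Thresholding on the discrete cube}

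Let $x$ be uniform on $\{-1,1\}^I$, and expand a function as $f(x)=\sum_{S\subset I}f[S]\prod_{i\in S}x_i$. With $\partial_i$ denoting half the difference in coordinate $i$, put
\[
\cE(f,g)=\sum_i\E\,\partial_if\,\partial_ig=\sum_S|S|f[S]g[S],\qquad
\cD=\cE-\Cov,\qquad
\cN(f)=\sum_{|S|\ge2}f[S]^2,
\]
and $\cE(f)=\cE(f,f)$. A \emph{$\rho$-restriction} places each coordinate in a free set $R$ independently with probability $\rho$, and fixes the others at random signs. A subscript $\rho$ on a functional denotes its expected value on the restricted function. If $f',g'$ are the restrictions of $f,g$, then \cite[Chapter 4]{OD}
\begin{equation}\label{eq:restr}
\E\sum_{|T|=k}f'[T]g'[T]=\sum_S\P\{\Bin(|S|,\rho)=k\}\,f[S]g[S].
\end{equation}

We need to measure how much of the variation of $f$ takes place near zero. Variation due to a single coordinate should not count, because every function of one sign is affine. Let $\omega(f)$ be the norm of $(f[\{i\}])_{i\in I}$ after deleting one entry of largest magnitude, with $\omega=0$ if $|I|\le1$. Define
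\[
\cK(f)=\E\,\phi(\omega(f),f),\qquad \phi(\omega,y)=\frac{\omega^4}{\omega^2+y^2},\qquad\phi(0,0)=0 .
\]
Clearly $\cK(f)\le\cE(f)$. The function $\sqrt\phi$ is $\sqrt2$-Lipschitz. Also $\omega$ is $1$-Lipschitz on $L^2$, being a distance to the set of vectors with at most one nonzero entry. Hence
\begin{equation}\label{eq:Klip}
\cK(f)\le2\cK(g)+8\,\E(f-g)^2,
\end{equation}
and the same holds for $\cK_\rho$. If $\E'$ is expectation over a half-cube $\{x_i=\pm1\}$, Jensen's inequality gives
\begin{equation}\label{eq:Klow}
\cK(f)\ge\tfrac12\,\phi\big(\omega(f),(\E'f^2)^{1/2}\big).
\end{equation}

\begin{lemma}\label{lem:energy}
Let $z$ be a real function on the cube, $\beta=\soft(z)$, and $\nu=z-\beta$. Then
\[
-\cD(\beta,\nu)\le C\big(\cN(\beta)+\cN(\nu)+\cK(z-\ell)+\cK(z+\ell)\big).
\]
\end{lemma}

\begin{proof}
We may assume $|I|\ge2$. Let coordinate $1$ maximize $|z[\{i\}]|$. The average of $\cD(\beta,\nu)$ over the half-cubes $\{x_1=\pm1\}$ differs from $\cD(\beta,\nu)$ by $\sum_{S\ni1,\,|S|\ge2}\beta[S]\nu[S]$. This is at most $\cN(\beta)+\cN(\nu)$ in absolute value, so it suffices to bound $-\cD$ on each half-cube.

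On a half-cube, $\cE(\beta,\nu)\ge0$ because $\beta$ and $\nu$ are nondecreasing in $z$. Thus $-\cD(\beta,\nu)$ is at most the covariance there. Put $y=z-\ell$ and $\tilde y=z+\ell$, so that
\[
\beta=y_+-\tilde y_-,\qquad \nu=\ell-y_-+\tilde y_-=-\ell+\tilde y_+-y_+ .
\]
The products $y_+y_-$, $\tilde y_+\tilde y_-$ and $y_+\tilde y_-$ vanish. The covariance therefore equals
\[
\E'y_+\,\E'y_-+\E'\tilde y_+\,\E'\tilde y_--2\,\E'y_+\,\E'\tilde y_- .
\]
We show that $\E'y_+\E'y_-\le C(\cK(y)+\cN(z))$, where the right side refers to the whole cube. The same argument applies to $\tilde y$, and $\cN(z)\le2\cN(\beta)+2\cN(\nu)$.

On the half-cube write $y=d+\xi+e$. Here $d$ is constant, $\xi=\sum_{i\ne1}z[\{i\}]x_i$, and $e$ is the part of $z$ of degree at least two. With $\omega=\omega(z)$, we have $\E'\xi^2=\omega^2$, $\E'\xi^4\le3\omega^4$, and $\epsilon^2:=\E'e^2\le2\cN(z)$. By symmetry assume $d\ge0$.

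If $d\le\omega+\epsilon$, then $\E'y_+\E'y_-\le\E'y^2/4\le(\omega+\epsilon)^2$. Either $\omega\le\epsilon$, or \eqref{eq:Klow} gives $\cK(y)\ge c\omega^2$, and the claim follows in both cases.

If $d>\omega+\epsilon$, then $\E'y_+\le2d$ and
\[
y_-\le(|\xi|-d/2)_++(|e|-d/2)_+\le8\xi^4/d^3+2e^2/d .
\]
So $\E'y_+\E'y_-\le C(\omega^4/d^2+\epsilon^2)$, while \eqref{eq:Klow} gives $\cK(y)\ge\omega^4/(10d^2)$.
\end{proof}

A $\rho$-restriction multiplies $\cE$ by $\rho$ on average. On nearly affine functions it reduces $\cK$ faster.

\begin{lemma}\label{lem:decay}
There is an absolute $\rho_0\in(0,1)$ such that $\cK_{\rho_0}(f)\le\frac{\rho_0}4\cK(f)+C\cN(f)$ for all $f$.
\end{lemma}

\begin{proof}
By two uses of \eqref{eq:Klip}, it suffices to prove $\cK_{\rho_0}(g)\le\rho_0\cK(g)/16$ for affine $g=b+\sum_ig_ix_i$. Both sides vanish if $\omega(g)=0$. Otherwise normalize so that $\omega(g)=1$, and order $|g_1|\ge|g_2|\ge\cdots$. Then $(i-1)g_i^2\le1$.

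The value of $\omega^2$ after restriction is
\[
\omega_R^2=\sum_{i\ge2}g_i^2\,\mathbf 1\{i\in R\text{ and $R$ contains an index below }i\},
\]
and $\cK_\rho(g)=\E\phi(\omega_R,g(x))$ with $R$ independent of $x$. Fix an integer $K\ge1$ and put $u^2=\sum_{i>K}g_i^2\le1$. The $i$th indicator has probability at most $\min(\rho,(i-1)\rho^2)$, so
\[
\E\omega_R^4\le\rho^2+\rho^2\sum_i(i-1)g_i^4\le2\rho^2,\qquad
\E\omega_R^2\le K\rho^2+\rho u^2 .
\]
Let $\pi=\P(|g|\le K^{-1/2})$, and note that $\pi\le2\cK(g)$. Bound $\phi$ by $\omega_R^2$ on this event, and by $\omega_R^4/g^2\le(K+1)\omega_R^4\,\phi(1,g)$ off it. This gives
\[
\cK_\rho(g)\le CK\rho^2\,\cK(g)+\rho u^2\pi .
\]

We bound $\pi$ in two ways. The Berry--Esseen theorem, applied to $\sum_{i>K}g_ix_i$, gives $u\pi\le CK^{-1/2}$. Next let $d=\min_\pm|b\pm g_1|$. The fourth moment of $\sum_{i\ge2}g_ix_i$ is at most $3$, so $\pi\le C/(1+d^4)$. By \eqref{eq:Klow}, $\cK(g)\ge1/(4+2d^2)$, and hence $\pi\le C\cK(g)^2$. Together these yield
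\[
u^2\pi\le\sqrt{u\pi}\,\sqrt\pi\le CK^{-1/4}\cK(g).
\]
Choose $K$ large and then $\rho_0$ small.
\end{proof}

The last inequality concerns a one-sided perturbation. Given $x$ and an independent free set $R$ of density $\rho$, define
\begin{equation}\label{eq:V}
V_i=-1\quad(i\in R),\qquad V_i=x_i\quad(i\notin R).
\end{equation}
The $V_i$ are independent with mean $-\rho$. Put $q=2\rho/(1+\rho)$. Given $V$, the coordinates with $V_i=1$ have $x_i=1$. The others lie in $R$ independently with probability $q$, and have $x_i=1$ with probability $q/2$. Define
\[
J(f)=\min\{\E(f_+\mid V),\,\E(f_-\mid V)\}.
\]
For either sign, this equals the Jensen gap $\E(f_\pm\mid V)-(\E(f\mid V))_\pm$.

\begin{lemma}\label{lem:gap}
If $q\le\eta\le1$, then
$\E J(f)^2\le C\eta\rho\,\cE(f)+C\eta^{-4}\big(\cK_\rho(f)+\cN_q(f)\big)$.
\end{lemma}

\begin{proof}
Write $x_i=\bar x_i+e_i$ with $\bar x_i=\E(x_i\mid V_i)$. The variables $1,\bar x_i,e_i$ are orthogonal, with second moments $1,1-q,q$. Substitute this into the expansion of $f$, and let $g$ collect the terms with at most one factor $e_i$. Then $g$ is affine in $x$ given $V$, and orthogonality gives
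\begin{equation}\label{eq:g}
\E(f-g)^2=\cN_q(f),\qquad \E\,\V(g\mid V)\le q\,\cE(f).
\end{equation}

For the moment, condition on $V$. Let $|g_1|\ge|g_2|\ge\cdots$ be the coefficients of $g$ on $\{i:V_i=-1\}$, and define $\omega_R$ from them as in the previous proof. Put $v^2=q\sum_ig_i^2$, so that $v^2\le\V g\le2v^2$. We claim that
\begin{equation}\label{eq:Jg}
J(g)^2\le C\eta v^2+C\eta^{-4}\,\E\phi(\omega_R,g).
\end{equation}
If $|\E g|>v/\sqrt\eta$, this follows from $J(g)\le\V g/(4|\E g|)$.

Otherwise let $K=\lceil\eta/q\rceil$, so that $\eta\le qK\le2\eta$. We use $J(g)\le\E|g-\E g|$ and split the sum at $K$. The first $K$ terms contribute at most $2q\sum_{i\le K}|g_i|\le C\sqrt\eta\,v$. If there are further terms, $R$ meets the first $K$ indices with probability at least $\eta/2$. Hence $\E\omega_R^2\ge\frac\eta2q\sum_{i>K}g_i^2$, and the further terms have variance at most $4\E\omega_R^2/\eta$. By Cauchy--Schwarz,
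\[
\E\omega_R^2\le\big(\E\phi(\omega_R,g)\big)^{1/2}\big(\E\omega_R^2+\E g^2\big)^{1/2}
\le2v\big(\E\phi(\omega_R,g)/\eta\big)^{1/2}.
\]
So $J(g)^2\le C\eta v^2+C\eta^{-3/2}v\,(\E\phi(\omega_R,g))^{1/2}$, which implies \eqref{eq:Jg}.

Now average over $V$. Since $V$ is constant on each restricted cube, \eqref{eq:Klip} gives $\E\phi(\omega_R,g)\le2\cK_\rho(f)+8\E(f-g)^2$. Finally $|J(f)-J(g)|\le\E(|f-g|\mid V)$, and \eqref{eq:g} completes the proof.
\end{proof}

\subsection{Sorting along the axes of a grid}

Let $x$ be an array of signs indexed by $\{1,\dots,k\}^d$. Sort every line parallel to the first axis into decreasing order, then every line parallel to the second, and so on. Call the result $\Psi(x)$. The calculation below is a form of probability amplification, as in \cite{Valiant}.

\begin{lemma}\label{lem:sort}
For uniform $x$ there are a unit vector $a$ and a number $\varsigma\ge(\sqrt k/6)^{d/2}$ such that $\V\,a^\top\Psi(x)\ge\varsigma^2$ and $\norm a_1\le6^d\varsigma$.
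\end{lemma}

\begin{proof}
Let each entry equal $1$ independently with probability $q$, and put $F_r(q)=\P\{\Bin(k,q)\ge r\}$. At each stage the entries on a line to be sorted are identically distributed and depend on disjoint sets of inputs. Therefore
\[
\P(\Psi_{r_1,\dots,r_d}=1)=F_{r_d}\circ\dots\circ F_{r_1}(q).
\]
We have $F_r'(q)=k\,\P\{\Bin(k-1,q)=r-1\}$, so $\sum_rF_r'=k$. By Chebyshev's inequality this binomial law puts mass at least $3/4$ on at most $3\sqrt k$ integers. Thus $\sum_r(F_r')^2\ge k^{3/2}/6$ for every $q$.

Let $v_r$ be the derivative of $\P(\Psi_r=1)$ at $q=1/2$. The chain rule gives $\norm v_1=k^d$ and $\norm v^2\ge(k^{3/2}/6)^d$. Differentiating the product measure gives $v_r=\Cov(\Psi_r,\sum_ix_i)$. Take $a=v/\norm v$ and $\varsigma=\norm v\,k^{-d/2}$, and apply Cauchy--Schwarz.
\end{proof}

\section{Proofs}\label{sec:proofs}

We begin with the two terms of \eqref{eq:decomp}, assuming \eqref{eq:norm}.

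\begin{proposition}[Part $(a)$]\label{prop:a}
$(a)\le C\sqrt\kappa\,\tau^2$.
\end{proposition}

\begin{proof}
Fix $W_{I_0}$. By Lemma~\ref{lem:stab}, Lemma~\ref{lem:coupling} applies to $\kappa^{-1/4}f$, with $U$ formed from the columns of $H$ outside $I_0$. These satisfy $\sum\norm{U_i}^4=\sum_{i\notin I_0}h_i^2\le1$.
\end{proof}

For $(b)$ we reduce to random signs. A \emph{sign problem} is the lasso with design $\X$, any $\ell\ge0$, and a response of the form
\[
y_i=y_i^0+r_ix_i\quad(i\in I),\qquad y_i=y^0_i\quad(i\notin I),
\]
where $y^0\in\R^n$, $|r_i|\le1$, and $x\in\{-1,1\}^I$. The vectors $\beta,\nu,z$ in \eqref{eq:kkt} are then functions on the cube. Restricting a sign problem, or reversing some of its signs, gives another sign problem. Define
\[
M_s=\sum_S|S|^{1+s}\big(\norm{\beta[S]}^2+\norm{\nu[S]}^2\big),\qquad
K_\rho=\sum_{j=1}^p\big(\cK_\rho(z_j-\ell)+\cK_\rho(z_j+\ell)\big).
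\]
Lemma~\ref{lem:stab} gives $M_0\le\sqrt\kappa\sum_{i\in I}h_i\le\sqrt\kappa\min(|I|,p)$.

The next result says that the lasso is slightly smoother than its Lipschitz property guarantees. The argument follows the pattern of the self-improving estimates of Meyers and Gehring \cite{Meyers,Gehring}. A related fact in Euclidean space is that taking absolute values preserves Sobolev smoothness somewhat beyond order one \cite{BM}.

\begin{proposition}[Smoothness]\label{prop:smooth}
There is an absolute $c_0\in(0,1/2]$ such that, with $s=c_0/\sqrt\kappa$, every sign problem satisfies
\[
M_s\le2M_0,\qquad K_\rho\le C\rho^{1+s}M_0\quad(0<\rho\le1).
\]
\end{proposition}

\begin{proof}
Let $m_k=\sum_{|S|=k}(\norm{\beta[S]}^2+\norm{\nu[S]}^2)$, and put
\[
N_\rho=\sum_km_k\,\P\{\Bin(k,\rho)\ge2\},\qquad D_\rho=\sum_km_k\,\E(\Bin(k,\rho)-1)_+ .
\]
Since $\nu+G\beta$ is affine in $x$, we have $\nu[S]=-G\beta[S]$ for $|S|\ge2$. Also $I+G^2\preceq2\sqrt\kappa\,G$. For such $S$ it follows that
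\[
\norm{\beta[S]}^2+\norm{\nu[S]}^2\le-2\sqrt\kappa\,\beta[S]^\top\nu[S].
\]
Apply Lemmas~\ref{lem:energy} and~\ref{lem:decay} to each coordinate of a $\rho$-restriction, and average using \eqref{eq:restr}. We obtain
\begin{equation}\label{eq:two}
D_\rho\le C\sqrt\kappa\,(N_\rho+K_\rho),\qquad K_{\rho_0\rho}\le\tfrac{\rho_0}4K_\rho+CN_\rho .
\end{equation}
Moreover $K_\rho\le4\rho M_0$, because $\cK\le\cE$.

Take $c_0$ so small that $\rho_0^{-c_0}\le2$, and write $\langle F\rangle=\int_0^1F_\rho\,\rho^{-2-s}d\rho$. The three functionals vanish on cubes with fewer than two coordinates. For a fixed problem they are therefore $O(\rho^2)$, and their integrals are finite.

Split $\langle K\rangle$ at $\rho_0$ and use the second inequality in \eqref{eq:two}. This gives
$\langle K\rangle\le\frac12\langle K\rangle+C\langle N\rangle+CM_0$.
Since $\P\{\Bin(k,\rho)\ge2\}\le\min(1,k\rho)^2$, we have $\langle N\rangle\le3M_s$, and hence $\langle K\rangle\le CM_s$. On the other hand,
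\[
\langle D\rangle\ge\sum_{k\ge1}m_k\int_{1/k}^1(k\rho-1)\rho^{-2-s}d\rho\ge\frac{M_s-M_0}{s}-M_s .
\]
The first inequality in \eqref{eq:two} now yields $M_s-M_0\le Cs\sqrt\kappa\,M_s=Cc_0M_s$, with $C$ independent of $c_0$. For small $c_0$ this proves $M_s\le2M_0$.

Consequently $N_\rho\le2\rho^{1+s}M_0$. By \eqref{eq:two}, the finite number $K^*=\sup_\rho\rho^{-1-s}K_\rho$ satisfies $K^*\le K^*/2+CM_0$, which proves the second claim.
\end{proof}

\begin{proposition}[Part $(b)$]\label{prop:b}
With $\zeta=1/2-s/10$, we have $(b)\le C_\kappa\tau^2p^{\zeta}\log^4(ep)$.
\end{proposition}

\begin{proof}
\emph{Step 1: biasing the signs.} Consider a sign problem with $|I|=m\ge1$. Let $V$ be as in \eqref{eq:V} with $\rho\le1/4$, and let a bar denote expectation given $V$. Put $e=\bar\beta-\soft(\bar z)$. Then $|e_j|\le J(z_j-\ell)+J(z_j+\ell)$. Lemma~\ref{lem:gap} with $\eta=\rho^{s/5}\ge2\rho$, together with Proposition~\ref{prop:smooth}, gives
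\[
\E\norm e^2\le C(\eta\rho+\eta^{-4}\rho^{1+s})M_0\le C\sqrt\kappa\,\rho^{1+s/5}\min(m,p).
\]
The pair $(\bar\beta-e,\bar\nu+e)$ solves \eqref{eq:kkt} with right side $\X^\top\bar y+(I-G)e$. Also $\norm{\bar x-V}\le2\rho\sqrt m$. Comparing this pair with the solution at the vertex $V$, Lemma~\ref{lem:stab} gives
\[
\norm{\bar\beta-\beta(V)}\le C_\kappa(\rho\sqrt m+\norm e).
\]
Thus $f=a^\top\beta$ satisfies
\[
|\E f(V)-\E f(x)|\le C_\kappa\Big(\rho\sqrt m+\big(\rho^{1+s/5}\min(m,p)\big)^{1/2}\Big).
\]
The difference on the left is $\sum_{S\ne\emptyset}(-\rho)^{|S|}f[S]$. Take $\rho=\delta/\sqrt m$ with $\delta\le1/4$. By Cauchy--Schwarz, the terms with $|S|\ge2$ total at most $\delta^2(\V f)^{1/2}$ in absolute value. Since $m^{-1/2-s/10}\min(m,p)\le p^\zeta$, we conclude that
\begin{equation}\label{eq:flat}
\frac1{\sqrt m}\Big|\sum_{i\in I}f[\{i\}]\Big|\le\delta\,(\V f)^{1/2}+C_\kappa(p^\zeta/\delta)^{1/2}.
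\end{equation}

\emph{Step 2: the variance of a sign problem.} Let $v^*\le\sqrt\kappa\,p$ be the supremum of $\V f$ over sign problems with $|I|\le p^2$. Let $A$ be the right side of \eqref{eq:flat} with $v^*$ in place of $\V f$.

Given such a problem and $I'\subset I$, reverse signs so that all $f[\{i\}]\ge0$. Apply \eqref{eq:flat} with the coordinates outside $I'$ fixed, and average over them. This gives $\sum_{i\in I'}|f[\{i\}]|\le A\sqrt{|I'|}$. The $i$th largest coefficient is therefore at most $A/\sqrt i$, and
\[
\sum_if[\{i\}]^2\le2A^2\log(ep).
\]
The same bound holds for every restriction.

Let $L_\rho$ be the expected value of the left side under a $\rho$-restriction. By \eqref{eq:restr}, $L_\rho\le\rho\sqrt\kappa\,p$ and $\V f=\int_0^1L_\rho\,d\rho/\rho$. Splitting the integral at $1/p$ gives
\[
v^*\le\sqrt\kappa+2A^2\log^2(ep).
\]
With $\delta=1/(4\log(ep))$, the right side is at most $v^*/4+C_\kappa p^\zeta\log^3(ep)$. Hence $v^*\le C_\kappa p^\zeta\log^3(ep)$.

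\emph{Step 3: sub-Gaussian noise.} Fix $W_{I_0^c}$ and regard $f$ as a function of the remaining noise. Let $W,W'$ be independent copies of that noise, and put $w=(W+W')/2$ and $r=(W-W')/2$. For independent signs $x$, the pair $(w+r\circ x,\,w-r\circ x)$ has the law of $(W,W')$, where $\circ$ is the entrywise product. So
\[
\tfrac12\E(f(W)-f(W'))^2\le2\,\E\,\V_xf(w+r\circ x)\le2v^*\,\E\max_{i\in I_0}r_i^2 .
\]
The last step divides the response and $\ell$ by $\max_i|r_i|$. Since $|I_0|\le p^2$, Assumption B gives $\E\max_ir_i^2\le C\tau^2\log(ep)$.
\end{proof}

Propositions~\ref{prop:a} and~\ref{prop:b} prove Theorem~\ref{thm:main}(i) with $c_1=c_0/20$.

\medskip
We turn to (ii), and first build a convex program that computes $\Psi$. The encoding of absolute values and sorting networks by linear inequalities comes from \cite{BN,Goemans}. Our difficulty is that the program must be well conditioned and must tolerate noise in every row. We use replication and signal restoration for this, in the spirit of \cite{vN}.

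Fix $k\ge2$. By Theorem~\ref{thm:aks} there is an integer $D$, with $2\le D\le C\log k$, and comparator layers $T_1,\dots,T_{D-1}$ that sort $\R^k$ into decreasing order. Let $T_0$ and $T_D$ be the identity. In the coordinates $(u\pm v)/\sqrt2$, a comparator of $u$ and $v$ keeps the sum and replaces the difference by its absolute value. So $T_l$ applies an orthogonal matrix $Q_l$, takes absolute values on some set of coordinates, and applies $Q_l^\top$. Let $\Sigma_l$ be diagonal, with entries $1$ on that set and $-1$ elsewhere. We take $Q_0=Q_D=I$ and $\Sigma_0=\Sigma_D=-I$.

Let $\gamma\in(0,1)$ solve $D^2(\gamma^{-1}+\gamma-2)=1$, and put $w=D^2(1-\gamma)=D\sqrt\gamma$. Then
\begin{equation}\label{eq:gamma}
\gamma^D\ge e^{-1},\qquad1\le w\le D,\qquad D^2(\gamma^{-1}-1)=1+w .
\end{equation}
The program is assembled as follows.
\begin{itemize}
\item A \emph{box} has variables $b_l^+,b_l^-\in[0,\infty)^k$ for $0\le l\le D$. Its \emph{internal forms} are the coordinates of
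\[
D\big\{Q_l^\top(b_l^+-b_l^-)-Q_{l-1}^\top(b_{l-1}^++\Sigma_{l-1}b_{l-1}^-)\big\},\qquad1\le l\le D .
\]
\item Stage $u\in\{1,\dots,d\}$ has one box for each line of $\{1,\dots,k\}^d$ parallel to axis $u$. Its variables in layers $0$ and $D$ are thus indexed by the grid, and we write them as $b_{0,i}^\pm(u)$ and $b_{D,i}^\pm(u)$.
\item The \emph{link forms} are $\sqrt w\,\{b_{D,i}^\pm(u)+b_{0,i}^\mp(u+1)\}$. When $u=d$ the second term is omitted.
\item The input map is $(Pb)_i=\sqrt w\,\{b_{0,i}^+(1)-b_{0,i}^-(1)\}$. The output map is $(Ob)_i=b_{D,i}^+(d)-b_{D,i}^-(d)$.
\item The amplitudes are $A_1=\sqrt w/(1+2w)$ and $A_{u+1}=\gamma^DA_u/8$. The vector $g$ equals $(1+2w)A_u$ on layer $0$ of each stage $u\ge2$, and zero elsewhere.
\end{itemize}
Let the rows of $B$ list all internal and link forms together with their negatives. Then $\norm B,\norm P\le CD$. For positive weights $\alpha_j,\alpha_i'$ and a sign array $x$, define
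\[
\Phi(b)=\frac12\norm{x-Pb}^2+\sum_j\frac{b_j^2}{2\alpha_j}+\sum_i\frac{\alpha_i'}2\big((Bb)_i\big)_+^2-g^\top b .
\]

\begin{proposition}[The sorting program]\label{prop:program}
Suppose all weights are within $\delta\le c_k$ of one. Then the minimizer $b$ of $\Phi$ over $b\ge0$ satisfies $\norm b_\infty+\norm{Bb}_\infty\le C_k$ and
\[
\norm{Ob-\gamma^DA_d\Psi(x)}_\infty\le C_k\,\delta A_d .
\]
The constants do not depend on $d$ or $x$.
\end{proposition}

\begin{proof}
First let all weights equal one, so that each form contributes half its square. Run the sorting procedure on $x$. In a box of stage $u$, let $x^{(l)}$ be the vector entering $T_l$. Put $y^{(l)}=Q_lx^{(l)}$ and define
\[
b_l^{*\pm}=A_u\gamma^l\,y^{(l)}_\pm .
\]
The $l$th group of internal forms then equals $DA_u(\gamma^l-\gamma^{l-1})x^{(l)}$, and $Ob^*=\gamma^DA_d\Psi(x)$. We check that $b^*$ is optimal.

If $y^{(l)}_j=0$, then $0<l<D$ and both corresponding partial derivatives vanish. Otherwise call the positive member of the pair \emph{on} and the other member \emph{off}. By \eqref{eq:gamma}, the contributions to the partial derivatives, in units of $A_u\gamma^l|y_j^{(l)}|$, are
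\[
\begin{array}{l|cc}
&\text{on}&\text{off}\\\hline
\text{the term }b_j^2/2&1&0\\
\text{internal group }l\quad(l\ge1)&-(1+w)&1+w\\
\text{internal group }l+1\quad(l<D)&w&\ge-w\\
\text{link}\quad(l=D)&w&\ge0\\
\text{link and }-g\quad(l=0,\ u\ge2)&-(1+w)&6w-1\\
\text{input term}\quad(l=0,\ u=1)&-(1+w)&1+w
\end{array}
\]
In every case the total is zero for an on variable and at least one for an off variable. So $b^*$ is the minimizer.

Now perturb the weights. Each link between two stages contains exactly one off variable. Freeze these variables at zero. The resulting problem separates over boxes. In a box of stage $u$, the objective is $\frac12$-strongly convex, and the perturbation changes its gradient at $b^*$ by at most $C_k\delta A_u$ in norm. The minimizer in that box therefore moves by at most $C_k\delta A_u$.

At a variable frozen between stages $u$ and $u+1$, the partial derivative was at least $A_{u+1}\ge A_u/(8e)$. It involves only two boxes, so it changes by at most $C_k\delta A_u$, and it stays positive when $\delta\le c_k$. Hence the minimizer of the frozen problem minimizes $\Phi$ over all $b\ge0$. Both claims follow.
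\end{proof}

It remains to realize $\Phi$ as a regression. We position each row so that its noise either leaves the row exact or switches it off. After replication, the noise affects only the weights.

\begin{proposition}[Part $(c)$]\label{prop:c}
Let the noise be uniform on $\{-1,1\}$. For each $k\ge2$ and all sufficiently large $d$, there is a lasso problem with $p\le(51k)^d$, $n\le2p$, and $cI\preceq G\preceq C(\log k)^2I$, in which one coefficient has variance at least $c_k(\sqrt k/3000)^d$.
\end{proposition}

\begin{proof}
\emph{The design.} Put $L=50^d$ and $\delta=7^{-d}$, and take $a,\varsigma$ from Lemma~\ref{lem:sort}. For $r=1,\dots,2L$, introduce a coefficient $t_{jr}$ for each variable $b_j$ and a coefficient $t'_{ir}$ for each row of $B$. Add one more coefficient $t_0$. Write $b_j=L^{-1/2}\sum_rt_{jr}$, so that $\norm b\le\sqrt2\norm t$. The rows of $\X$, the entries of an offset vector $\mu$, and the names of the noise variables are
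\[
\begin{array}{c|c|c}
\text{fitted value}&\mu&\text{noise}\\\hline
(Pb)_i&0&x_i\\
t_{jr}&L^{-1/2}g_j-1&W_{jr}\\
L^{-1/2}(Bb)_i+Dt'_{ir}&1&W'_{ir}\\
t_0-a^\top Ob&\mu_0&W_0
\end{array}
\]
We have $\norm\X\le CD$. The last three groups of rows bound $\norm t$, $\norm{t'}$ and $|t_0|$ in turn by an absolute constant times the norm of the fitted vector. This proves the eigenvalue bounds. Also $p\le C_kd(50k)^d\le(51k)^d$ for large $d$, and $n=p+k^d\le2p$.

\emph{Nonnegative least squares.} Minimize half the squared distance from the fitted vector to $\mu+W$ over nonnegative coefficients. There are finitely many noise outcomes. So for large $\mu_0$ the last row is always fitted exactly, and $t_0=\mu_0+W_0+a^\top Ob$.

Set
\[
\alpha_j=\#\{r:W_{jr}=1\}/L,\qquad\alpha'_i=\#\{r:W'_{ir}=-1\}/L .
\]
By Hoeffding's inequality, each weight differs from one by more than $\delta$ with probability at most $2\exp\{-(50/49)^d\}$. There are at most $C_kdk^d$ weights. For large $d$, the event $\Omega$ that all of them are within $\delta$ of one has probability at least $1/2$.

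On $\Omega$, let $b$ minimize $\Phi$ with these weights, and put
\[
t_{jr}=\frac{b_j\,\mathbf 1\{W_{jr}=1\}}{\alpha_j\sqrt L},\qquad
Dt'_{ir}=\big(1+W'_{ir}-L^{-1/2}(Bb)_i\big)_+ .
\]
This agrees with $b_j=L^{-1/2}\sum_rt_{jr}$, and $t'$ is optimal given $t$. For large $d$ we have $\norm{Bb}_\infty\le2\sqrt L$. The fitted value minus the response in row $(i,r)$ is then $L^{-1/2}((Bb)_i)_+\mathbf 1\{W'_{ir}=-1\}$. The partial derivative in $t_{jr}$ is therefore
\[
t_{jr}+1-W_{jr}+L^{-1/2}\Big(\frac{\partial\Phi}{\partial b_j}(b)-\frac{b_j}{\alpha_j}\Big).
\]
If $W_{jr}=1$, this equals $L^{-1/2}\partial\Phi/\partial b_j$, which is nonnegative and vanishes when $b_j>0$. If $W_{jr}=-1$, it is at least $2-C_kL^{-1/2}>0$. So these coefficients are the solution.

\emph{The variance.} Fix all noise except $x$ at an outcome in $\Omega$. By Proposition~\ref{prop:program} and Lemma~\ref{lem:sort},
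\[
|a^\top Ob-\gamma^DA_d\,a^\top\Psi(x)|\le C_k(6/7)^dA_d\,\varsigma .
\]
For large $d$, the conditional standard deviation of $t_0$ is thus at least $\gamma^DA_d\varsigma/2$. Since $A_d\ge c_k(8e)^{-d}$ and $6(8e)^2<3000$, we get $\V t_0\ge c_k(\sqrt k/3000)^d$.

\emph{Passing to the lasso.} Let $\beta$ be the nonnegative least squares solution and let $\xi=\X^\top(\X\beta-\mu-W)$. Then $\xi\ge0$, and $\xi$ vanishes on the support of $\beta$. Choose $\ell$ with $2\ell\ge\norm\xi_\infty$ for every noise outcome, and set
\[
\theta=G^{-1}(\X^\top\mu+\ell\mathbf 1),\qquad\lambda=\ell/n .
\]
With $Y=\X\theta+W$ we have $\X^\top(Y-\X\beta)=\ell\mathbf 1-\xi$. Its entries lie in $[-\ell,\ell]$ and equal $\ell$ on the support of $\beta$. Hence $\widehat\theta(\lambda)=\beta$ for every outcome.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}(ii), suppose first that $\kappa$ exceeds a suitable absolute constant. Choose $k$ with $\log k\ge c\sqrt\kappa$ such that the eigenvalue interval in Proposition~\ref{prop:c} contains $1$ and has endpoints in ratio at most $\kappa$. Given a large $p$, take the largest $d$ with $(51k)^d\le p$, and append an identity block to reach $p$ columns. Every least squares coefficient has variance at most $C$. The ratio of variances is therefore at least a constant $c_\kappa$ times $p$ raised to the power
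\[
\frac{\log(\sqrt k/3000)}{\log(51k)}\ge\frac12-\frac{C}{\log k}\ge\frac12-\frac{C_1}{\sqrt\kappa}.
\]
For the remaining small values of $\kappa$ or $p$, take $\X=I$ and $\lambda=0$, and adjust $C_1$ and $c_\kappa$. \qed

\section{Discussion and future work}\label{sec:disc}

Sub-Gaussian noise and a bounded condition number are often treated as a safe substitute for Gaussian noise. For the variance of a single lasso coefficient they are not. On the designs of Proposition~\ref{prop:c}, the lasso has no more variance than least squares if the noise is Gaussian, and nearly $\sqrt p$ times as much if the noise consists of random signs. This does not affect the fixed-$p$ argument of \cite{HM}. It does show that a coefficientwise version of their comparison needs a further hypothesis when $p$ grows. One such hypothesis is given by \eqref{eq:lev}: the inflation is bounded if all leverages are $O(p/n)$ and $p=O(\sqrt n)$.

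The constants $c_1$ and $C_1$ are far apart, and the lower bound has content only for large $\kappa$. We do not know whether the inflation under random signs stays bounded when $\kappa$ is close to one. If it does, there is a critical condition number at which growth begins.

Our designs also have large leverages, and the construction uses the atoms at the ends of the noise distribution. It is open whether small leverage and a bounded condition number together give a dimension-free bound when $p$ is much larger than $\sqrt n$. Finally, the lower bound uses a specially chosen penalty and places no sparsity constraint on $\theta$. Whether such inflation can occur for a sparse parameter, or at the penalty selected by cross-validation, remains to be seen.

\appendix
\section{Supplementary results}

We use the Efron--Stein and Hoeffding inequalities as in \cite{BLM}. We use the Berry--Esseen theorem in the following form: for independent uniform signs $x_i$ and $u^2=\sum g_i^2>0$, the distribution function of $\sum g_ix_i/u$ is uniformly within $C\max_i|g_i|/u$ of the standard normal one. We also use the following result.

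\begin{theorem}[Ajtai, Koml\'os and Szemer\'edi \cite{AKS}]\label{thm:aks}
For every $k\ge2$ there is a sequence of at most $C\log k$ layers whose composition sorts every vector in $\R^k$. Each layer acts on a fixed collection of disjoint pairs of coordinates, replacing each pair by its maximum and its minimum.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Subtract a median from $F$. It suffices to bound $v^2=\E F_+^2$, since the same argument applies to $F_-$. Assume $v>0$. As $\P(F>0)\le1/2$, we have $b:=\E F_+/v\le2^{-1/2}$. The function $\psi=1-b+F_+/v$ is a probability density with respect to the law of $W$. It satisfies
\[
\psi\ge1-b,\qquad\V\psi=1-b^2,\qquad\E\psi F_+-\E F_+=v(1-b^2)\ge v/2 .
\]

Let $\psi_i=\E(\psi\mid W_1,\dots,W_i)$, and let $P_i$ be the law of $W_i$. Construct $W$, and a vector $W'$ with density $\psi$, one coordinate at a time. Given the past, $W_i$ has law $P_i$, and $W_i'$ has density
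\[
r_i(t)=\psi_i(W'_{<i},t)/\psi_{i-1}(W'_{<i})
\]
with respect to $P_i$. Couple the two maximally. With $\chi_i^2=\int(r_i-1)^2dP_i$,
\[
\sum_i\E\chi_i^2=\sum_i\E\frac{(\psi_i(W)-\psi_{i-1}(W))^2}{\psi_{i-1}(W)}\le\frac{\V\psi}{1-b}\le2 .
\]
Let $m_i$ be the conditional mean of $W_i'-W_i$ given the past. Cauchy--Schwarz gives $|m_i|\le\chi_i$. The conditional second moment is at most
\[
2\int t^2|r_i-1|\,dP_i\le2(\E W_i^4)^{1/2}\chi_i\le C\tau^2\chi_i .
\]
The variables $W_i'-W_i-m_i$ are martingale differences, so they are orthogonal. Therefore
\[
\frac v2\le\E\norm{U(W'-W)}\le(\E\norm m^2)^{1/2}+\Big(C\tau^2\sum_i\norm{U_i}^2\,\E\chi_i\Big)^{1/2}.
\]
Apply Cauchy--Schwarz to the last sum, square, and use $\tau\ge1$.
\end{proof}

\end{document}
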